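\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\are}{\mathrm{ARE}}
\newcommand{\Gf}{G_{\mathrm{full}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Inf}{\mathcal{I}}

\begin{document}

\title{Timing the Short-Term Outcome in Group Sequential Trial Designs: One Staggered Visit Recovers a Sharp Fraction of the Precision Gain from Continuous Follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At an interim analysis of a randomized trial, short-term outcomes allow participants who still await their primary outcome to contribute information. Planning formulas for this precision gain assume that everyone is assessed at the same delays after enrollment. We ask how much can be gained if the delay may differ between participants. Suppose that the latest measurement predicts the primary outcome as well as the whole history does. We show that one visit per participant, scheduled with no knowledge of the outcome distribution, recovers the fraction $c$ of the gain from continuous follow-up, where $\int_p^1 c/(1-ct^2)\,dt=1$ and $p$ is the proportion of primary outcomes observed. This fraction always exceeds $0.694$, and it exceeds $0.845$ when $p\ge 1/2$. The guarantee cannot be improved, even by schedules tailored to the true distribution. In contrast, schedules that ignore the date of the analysis guarantee no positive fraction with any fixed number of visits. With $m$ visits, the worst-case unrecovered fraction is of order $m^{-2}$, and we find its exact leading constant. For equally spaced analyses whose pipelines do not overlap, a single one-visit schedule attains the best guarantee that can hold at all of them. In an example built on a stroke trial design, one staggered visit gains more than five optimally placed common visits.
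\end{abstract}

\section{Introduction}\label{sec:intro}

When the primary outcome of a group sequential trial is delayed, each interim analysis finds some participants in the pipeline: they have enrolled, but their primary outcomes are not yet available. Earlier measurements of the outcome can make these participants useful. In the MISTIE-II stroke trial, for instance, disability at 180 days was the primary outcome, and disability was also recorded at 30 and 90 days.

Motivated by that trial, \citet{qian} showed that adjusting for a short-term outcome $L$ removes the fraction
\begin{equation}\label{eq:qian}
(1-p_y/p_l)\,R^2_{L\mid W}
\end{equation}
of the variance of the unadjusted estimator. Here $p_l$ and $p_y$ are the proportions of enrolled participants with the short-term and primary outcomes observed, and $R^2_{L\mid W}$ is the prognostic value of $L$ beyond the baseline variables $W$. They found this gain to be small in their application. The two factors in \eqref{eq:qian} work against each other: an early visit predicts poorly, while a late visit reaches few pipeline participants.

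This conflict arises because all participants share one delay, and a protocol need not require that. We ask what is possible when the number of visits per participant is limited but their timing is free. Our benchmark is continuous follow-up, in which everyone is assessed at every possible time.

The use of early outcomes at interim analyses was developed by \citet{marschner}, \citet{galbraith} and \citet{hampson}, among others; \citet{mukherjee} give a recent review. The closest work on design is that of \citet{galbraith} and \citet{parsons}, who study how precision depends on visit times that are common to all participants. \citet{tsiatis} give efficient interim estimators when the entire covariate history is available. Measuring different variables on different people is the idea behind split questionnaires \citep{raghunathan} and grouped multilevel Monte Carlo estimators \citep{schaden}, and \citet{berrett} characterizes the efficiency bound for any given collection of missingness patterns. Updating participants' status just before a data cutoff is also familiar from survival trials. We know of no earlier result on what fraction of the gain from continuous follow-up a limited number of visits can guarantee.

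We determine this fraction exactly for one visit, and to leading order for many. The best one-visit schedule is simple. Each pipeline participant is assessed just before the analysis. Each earlier participant is assessed at a random delay, drawn from an explicit distribution, so that every pipeline participant has a comparison group assessed at the same delay.

Section~\ref{sec:notation} sets out the model, and Section~\ref{sec:best} states the guarantees for a single analysis. The estimator is given in Section~\ref{sec:estimator}. Section~\ref{sec:gsd} treats several analyses at once, and Section~\ref{sec:example} applies the formulas to a stroke trial design. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

\section{Notation and Assumptions}\label{sec:notation}

Each participant has baseline variables $W$, a study arm $A\in\{0,1\}$, and a primary outcome $Y$ with finite variance, observed at delay $d_Y$ after enrollment. Visits are possible on a grid of delays $0\le d_1<\dots<d_J<d_Y$, which may be arbitrarily fine. A visit at delay $d_j$ reveals a short-term outcome $L_j$. The variables $W$ and $L_j$ take values in Euclidean spaces. The vectors $X=(W,A,L_1,\dots,L_J,Y)$ are independent and identically distributed across participants, and are not affected by visits. The estimand is $\Delta=E(Y\mid A=1)-E(Y\mid A=0)$.

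Fix an interim analysis. Let $U$, uniform on $(0,1)$, be a participant's position among those enrolled, with small values indicating early enrollment. There are constants
\[
1\ge p_1>\dots>p_J>p_{J+1}=p>0
\]
such that $L_j$ can be measured before the analysis if and only if $U\le p_j$, and $Y$ is observed if and only if $U\le p$. Thus $p$ is the $p_y$ of \eqref{eq:qian}. We call participants with $U\le p$ \emph{completers}; the others are in the pipeline.

\begin{assumption}[Randomization]\label{a:rand}
$P(A=1\mid W)=1/2$.
\end{assumption}
\begin{assumption}[Independent Enrollment]\label{a:ind}
$U$ is independent of $X$.
\end{assumption}
\begin{assumption}[Latest Measurement Suffices]\label{a:markov}
For each $j\le J$,
\[
E(Y\mid W,A,L_1,\dots,L_j)=E(Y\mid W,A,L_j).
\]
\end{assumption}

Assumption~\ref{a:markov} holds, for example, if the outcome process is Markov given $(W,A)$. We use it only to compare gains, and our estimators are valid without it. We consider estimators that are regular and asymptotically linear (RAL) in the model defined by Assumptions~\ref{a:rand} and~\ref{a:ind}, as the number enrolled grows with the grid and the schedule held fixed.

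An \emph{$m$-visit schedule} is a prespecified rule that decides at each $d_j$ whether to measure $L_j$, and does so at most $m$ times per participant. It may use $U$, an independent recorded random number $\xi$, and the participant's own $W$, $A$ and earlier measurements. It is \emph{nonadaptive} if it uses only $(U,\xi)$, and \emph{calendar-free} if it does not use $U$. The usual schedules, with delays common to everyone, are calendar-free.

Let $\sigma^2=\var(Y\mid A=0)+\var(Y\mid A=1)>0$, and put
\[
M_0=E(Y\mid W,A),\qquad M_j=E(Y\mid W,A,L_j)\quad(1\le j\le J),\qquad M_{J+1}=Y.
\]
Following \citet{qian}, define
\begin{gather*}
\gamma=\var\{E(Y\mid W,A=1)-E(Y\mid W,A=0)\}/\sigma^2,\\
R_W^2=1-2E(Y-M_0)^2/\sigma^2,\qquad R_j^2=2E(M_j-M_0)^2/\sigma^2 .
\end{gather*}
For $1\le j\le J$, $R_j^2$ is their $R^2_{L\mid W}$ with $L=L_j$. Write $r_j=R_j^2-R_{j-1}^2$. Under Assumption~\ref{a:markov}, $(M_j)$ is a martingale and $r_j\ge0$.

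The unadjusted estimator has asymptotic variance $2\sigma^2/p$. We define the \emph{gain} $G$ of a RAL estimator through its asymptotic efficiency relative to the unadjusted estimator:
\begin{equation}\label{eq:G}
\are=\frac{1}{1+p\gamma/2-R_W^2-G}.
\end{equation}
By \citet{qian}, efficient adjustment for $W$ alone has $G=0$, and efficient adjustment for $W$ and one common visit has $G$ equal to \eqref{eq:qian}.

It is convenient to index delays by their \emph{levels} $t_j=p/p_j$, so that $p\le t_1<\dots<t_{J+1}=1$. A \emph{visit at level} $t\in[p,1)$ means measuring $L_j$ for the largest $j$ with $t_j\le t$, or nothing if $t<t_1$. For a pipeline participant, the visit at level $p/U$ is the latest one possible before the analysis. Let $R^2(t)=R_j^2$ on $[t_j,t_{j+1})$, and $R^2(t)=0$ for $t<t_1$.

Continuous follow-up measures every available $L_j$. The standard efficiency bound for monotone missing data \citep{robins} then corresponds, under Assumption~\ref{a:markov}, to the gain
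\begin{equation}\label{eq:full}
\Gf=\sum_{j=1}^{J}r_j(1-t_j)=\int_p^1R^2(t)\,dt .
\end{equation}
For $J=1$ this is \eqref{eq:qian}. Our object of study is
\[
c_m(p)=\inf\ \sup\ G/\Gf .
\]
The infimum is over all grids with the given $p\in(0,1)$ and all distributions that satisfy Assumptions~\ref{a:rand}--\ref{a:markov} and have $\Gf>0$. The supremum is over $m$-visit schedules and RAL estimators. This order lets the schedule depend on the true distribution. The schedules we construct will not need that freedom.

\section{Best Possible Precision Gain from Limited Follow-up}\label{sec:best}

\subsection{Formula for Precision Gain with One Visit}

Let $\pi$ be a positive probability density on $(p,1)$. A \emph{staggered schedule with density $\pi$} is a nonadaptive schedule that gives each participant one visit, at a level $T$, where $T=p/U$ for pipeline participants and $T$ has density $\pi$ among completers.

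\begin{lemma}\label{lem:one}
Under Assumptions~\ref{a:rand} and~\ref{a:ind}, a staggered schedule with density $\pi$ admits a RAL estimator with
\begin{equation}\label{eq:one}
G=\int_p^1R^2(t)\,\frac{\pi(t)}{1+t^2\pi(t)}\,dt .
\end{equation}
\end{lemma}

Comparing \eqref{eq:one} with \eqref{eq:full} suggests making the fraction in the integrand a constant $c$, which means taking $\pi(t)=c/(1-ct^2)$. Define $c(p)\in(0,1)$ as the solution of
\begin{equation}\label{eq:c}
\int_p^1\frac{c}{1-ct^2}\,dt=1 .
\end{equation}
The left side increases from $0$ to $\infty$ as $c$ goes from $0$ to $1$, and it decreases in $p$. So $c(p)$ is well defined and increasing.

\begin{theorem}\label{thm:one}
Suppose Assumptions~\ref{a:rand}--\ref{a:markov} hold.
\begin{enumerate}
\item[(i)] With $c=c(p)$, the staggered schedule with density $c/(1-ct^2)$ admits a RAL estimator with $G=c\,\Gf$, for every grid and every distribution.
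\item[(ii)] No larger fraction can be guaranteed: $c_1(p)=c(p)$. This remains true if the infimum is restricted to Gaussian outcomes, or to binary outcomes.
\end{enumerate}
\end{theorem}

As $p\downarrow0$, $c(p)$ decreases to $s^2=0.6948\ldots$, where $s\,\mathrm{artanh}(s)=1$. One visit therefore recovers more than $69\%$ of the gain from continuous follow-up, however long the pipeline. Also $c(1/2)=0.845\ldots$, and $c(p)\to1$ as $p\uparrow1$. The trial planner needs the enrollment curve and the date of the analysis, but need not know when the outcome becomes predictable.

\subsection{Impact of Ignoring the Date of the Analysis}

The guarantee depends on aligning visits with the analysis. Extra visits, random delays, adaptation and knowledge of the distribution cannot replace this.

\begin{theorem}\label{thm:free}
For every $p\in(0,1)$, $m\ge1$ and $\epsilon>0$, there are a grid and a distribution satisfying Assumptions~\ref{a:rand}--\ref{a:markov}, with $\Gf>0$, such that $G\le\epsilon\,\Gf$ for every calendar-free $m$-visit schedule and every RAL estimator.
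\end{theorem}

The worst cases in our proofs of Theorems~\ref{thm:one}(ii) and~\ref{thm:free} have small $\Gf$. Section~\ref{sec:example} shows that common delays also lose much of the gain in an example where $\Gf$ is substantial.

\subsection{Impact of Additional Visits}

Let $b=\sqrt{1-p}$. For $\lambda>0$, consider the system
\begin{equation}\label{eq:ode}
F'(y)=-\sqrt{H(y)/\lambda},\qquad H'(y)=\frac{2y\,F(y)^2}{(1-y^2)^2},\qquad F(0)=H(0)=1
\end{equation}
on $[0,b]$.

\begin{theorem}\label{thm:many}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $m\ge2$,
\[
1-c_m(p)\le\frac49\left\{\frac{1-p}{m^2}+\frac{(2\log2-1)(1-p)^2}{(m-1)^2}\right\}.
\]
\item[(ii)] There is a unique $\lambda=\lambda(p)$ for which the solution of \eqref{eq:ode} has $F(b)=0$, and
\[
\lim_{m\to\infty}m^2\{1-c_m(p)\}=\lambda(p)/3 .
\]
Moreover, $1-p\le\lambda(p)\le(1-p)+(2\log2-1)(1-p)^2$.
\end{enumerate}
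The bound in (i) and the limit in (ii) are achieved by nonadaptive schedules that do not depend on the distribution.
\end{theorem}

By (i), three visits recover more than $90\%$ of $\Gf$ for every $p$, and four recover more than $95\%$. The schedule in (i) spaces each participant's visits equally on the scale $\sqrt{1-t}$, with a random start, after reserving one visit just before the analysis for each pipeline participant.

\section{Estimator that Adjusts for Staggered Visits}\label{sec:estimator}

Fix a nonadaptive schedule. We call bounded functions $h_1,\dots,h_{J+1}$ of $(U,\xi)$ \emph{valid weights} if
\begin{enumerate}
\item[(a)] $h_{J+1}=\ind(U\le p)$;
\item[(b)] $h_j=h_{j+1}$ unless $L_j$ has been measured by the time of the analysis;
\item[(c)] $E h_j=p$ for every $j$.
\end{enumerate}
Given square-integrable working regressions $\mu_0(W,A)$ and $\mu_j(W,A,L_j)$, put $\mu_{J+1}=Y$ and
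\begin{equation}\label{eq:psi}
\psi=\mu_0(W,1)-\mu_0(W,0)+\frac{2(2A-1)}{p}\sum_{j=1}^{J+1}h_j(\mu_j-\mu_{j-1}).
\end{equation}
For $1\le j\le J$, the coefficient of $\mu_j$ in the sum is $h_j-h_{j+1}$. By (a) and (b), $\psi$ can therefore be computed from the observed data. Split the sample at random into halves, and evaluate $\psi$ on each half with regressions fitted on the other. The estimator $\widehat\Delta$ is the overall average. It is an augmented weighting estimator in the sense of \citet{robins}; randomly weighted telescoping sums are also used in unbiased simulation \citep{rhee}.

\begin{lemma}\label{lem:weights}
Suppose Assumptions~\ref{a:rand} and~\ref{a:ind} hold and the weights are valid. If the fitted regressions converge in $L^2$, in probability, to any fixed functions, then $\widehat\Delta$ is RAL. Suppose further that the limits are the $M_j$, and that either Assumption~\ref{a:markov} holds or each participant has at most one visit. Then
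\begin{equation}\label{eq:gainweights}
G=\sum_{j=1}^Jr_j\left(1-\frac{Eh_j^2}{p}\right)=\sum_{j=1}^Jr_j(1-t_j-e_j),
\end{equation}
where $e_j=p^{-1}E\{h_j-t_j\ind(U\le p_j)\}^2$.
\end{lemma}

In every schedule we construct, each $L_j$ is measured on a positive proportion of completers. Consistent estimators of all the $M_j$ therefore exist without smoothness conditions \citep{stone}. Misspecified regressions can reduce the gain, but they do not affect consistency.

\section{One Schedule for All Analyses of a Group Sequential Design}\label{sec:gsd}

The pipeline participants at one analysis are completers at the next. Their single visit has then already been used, at a time chosen for the earlier analysis. This turns out not to weaken the guarantee.

We use the analysis timing of \citet{qian}. Enrollment is at a constant rate up to a maximum of $KN$ participants, and interim analysis $k\in\{1,\dots,K-1\}$ takes place when there are $kN$ completers. Let $\beta N$ be the number enrolled during a period of length $d_Y$. We assume $\beta\le1$, so that no participant is in the pipeline at two analyses. Put
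\[
c=c\left(\frac1{1+\beta}\right),\qquad q(z)=\frac{c}{(1+z)^2-c}\quad(0<z<\beta).
\]
Substituting $t=1/(1+z)$ in \eqref{eq:c} shows that $q$ is a probability density. Assign one visit to each participant as follows, rounding all delays down to the grid.
\begin{enumerate}
\item Each of the first $N$ participants is assessed at delay $d_Y(1-Z/\beta)$, where $Z$ has density $q$.
\item Each participant who will be in the pipeline at an interim analysis is assessed just before that analysis.
\item Everyone else is assessed at a delay drawn uniformly from $(0,d_Y)$.
\end{enumerate}

\begin{theorem}\label{thm:all}
Suppose Assumptions~\ref{a:rand}--\ref{a:markov} hold and $0<\beta\le1$. Under this schedule, at every interim analysis there is a RAL estimator with
\[
G\ge c\,\Gf\ge0.845\,\Gf,
\]
where $G$ and $\Gf$ refer to that analysis. No one-visit schedule guarantees a fraction larger than $c$ at all analyses.
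\end{theorem}

The estimators at different analyses are asymptotically linear, hence jointly asymptotically normal. They need not have independent increments. Stopping boundaries can be computed from their covariance matrix, as in \citet{qian}, or after the orthogonalization of \citet{vanlancker}. Estimators at the decision analyses of \citet{hampson}, where all primary outcomes are available, are unaffected by the schedule.

\section{Applying the Formulas to a Stroke Trial Design}\label{sec:example}

The MISTIE-based design of \citet{qian} with 480 participants has $d_Y=180$ days, $N=96$, and 69 pipeline participants at each of four interim analyses. Theorem~\ref{thm:all} applies with $c=c(96/165)=0.870\ldots$. Under Assumptions~\ref{a:rand}--\ref{a:markov}, one visit thus recovers at least $87\%$ of the gain from daily assessment at all four analyses. The median delay for the first 96 participants is about 144 days.

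To compare with common visits, we need a curve of prognostic values. For illustration, let a visit at delay $d$ have prognostic value $(1-R_W^2)\,d/d_Y$, as it does when the residual outcome is a Brownian motion, and take the limit of a fine grid. With their estimate $R_W^2=0.36$, this hypothetical curve gives $0.11$ at 30 days; their estimate from the data is $0.08$.

Suppose that $m$ common visits are available to proportions $v_1>\dots>v_m$ of those enrolled, and put $v_0=1$ and $v_{m+1}=p$. Formula \eqref{eq:full}, applied to these visits alone, gives the efficient gain:
\begin{align*}
\frac{G}{1-R_W^2}&=1-\frac{p}{1-p}\sum_{i=1}^{m+1}\left(\frac{v_{i-1}}{v_i}-1\right)\\
&\le1-\frac{p\,(m+1)}{1-p}\left(p^{-1/(m+1)}-1\right).
\end{align*}
The bound follows from the inequality of arithmetic and geometric means, and it is attained when the ratios are equal. As $m\to\infty$, it tends to $\Gf/(1-R_W^2)=1-p\log(1/p)/(1-p)$. The shortfall is of order $1/m$, compared with $O(m^{-2})$ for the schedules of Theorem~\ref{thm:many}.

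\begin{table}[htbp]
\caption{Values of $G/(1-R_W^2)$ for the linear curve, computed from the formulas above. The best common visits are optimized separately for each analysis. The staggered row is the guarantee of Theorem~\ref{thm:all}, which uses one schedule throughout.}
\label{tab:example}
\begin{center}
\begin{tabular}{lrrrr}
\hline
Interim analysis & 1 & 2 & 3 & 4\\
Completers/enrolled & 96/165 & 192/261 & 288/357 & 384/453\\
\hline
Common visit at 30 days & 0.062 & 0.038 & 0.028 & 0.022\\
Best single common visit & 0.135 & 0.077 & 0.054 & 0.041\\
Best five common visits & 0.211 & 0.123 & 0.087 & 0.068\\
One staggered visit & 0.214 & 0.127 & 0.090 & 0.070\\
Continuous follow-up & 0.246 & 0.146 & 0.104 & 0.080\\
\hline
\end{tabular}
\end{center}
\end{table}

In Table~\ref{tab:example}, one staggered visit gains more than the best five common visits at every analysis. With $R_W^2=0.36$ and $\gamma=0.02$, the ARE \eqref{eq:G} at the first analysis is $1.65$ for the 30-day visit, $1.79$ for the best common visit, $1.97$ for the staggered visit, and $2.05$ for continuous follow-up.

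\section{Discussion}\label{sec:discussion}

A short-term outcome helps only through the pipeline, so no schedule can give a gain above $(1-p)(1-R_W^2)$. Within that limit, our results show that much of the available gain can be lost by assessing everyone at the same delay, and that most of it can be recovered without adding visits.

The results are asymptotic, and we have not studied finite samples. In a trial of the size in Section~\ref{sec:example}, one would fit a single working regression that varies smoothly with the delay. The estimator would remain consistent by Lemma~\ref{lem:weights}, but its gain would depend on the quality of the fit. We have also assumed that visits are attended, that enrollment and analysis dates are predictable, and that the population does not drift. A common visit is still needed if the outcome at a particular delay is itself an endpoint.

If Assumption~\ref{a:markov} fails, Lemma~\ref{lem:one} still gives $G=c(p)\int_p^1R^2(t)\,dt$. The benchmark is then \eqref{eq:full} with each $L_j$ replaced by $(L_1,\dots,L_j)$. So if each measurement has at least the fraction $\alpha$ of the prognostic value of the history up to it, one visit recovers at least the fraction $\alpha\,c(p)$.

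We have not determined $c_m(p)$ exactly for fixed $m\ge2$. The best simultaneous guarantee when pipelines overlap ($\beta>1$) is also open.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

Section~\ref{app:proofs} proves the results of the main text. The upper bounds on the gain use an auxiliary lemma, which is stated in Section~\ref{app:gauss} and proved in Section~\ref{app:aux}.

\section{Proofs}\label{app:proofs}

We repeatedly use the fact that the level $p/U$ of a pipeline participant has subprobability density $p/t^2$ on $(p,1)$.

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
The weights are independent of $X$ and have mean $p$. For any fixed working regressions, the sum in \eqref{eq:psi} therefore telescopes in expectation:
\[
E\psi=E\{\mu_0(W,1)-\mu_0(W,0)\}+2E[(2A-1)\{Y-\mu_0(W,A)\}]=\Delta .
\]
Condition on the half used for fitting. On the other half, the differences between $\psi$ at the fitted and limiting regressions are independent, have mean zero, and have second moments tending to zero in probability. By Chebyshev's inequality, $\widehat\Delta$ is asymptotically linear with influence function $\psi-\Delta$, evaluated at the limits. Since $E\psi=\Delta$ throughout the model, this influence function is a gradient of $\Delta$. Hence $\widehat\Delta$ is regular.

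Now let $\mu_j=M_j$, and condition on $(U,\xi)$. The sum in \eqref{eq:psi} has mean zero given $(W,A)$. Under Assumption~\ref{a:markov}, its increments are orthogonal with second moments $\sigma^2r_j/2$. Its second moment is thus $(\sigma^2/2)\sum_jr_jh_j^2$.

If there is only one visit, at $d_i$, the sum equals $h_1(M_i-M_0)+h_{J+1}(Y-M_i)$. These two terms are orthogonal without Assumption~\ref{a:markov}. The second moment is $(\sigma^2/2)\{h_1^2R_i^2+h_{J+1}^2(R_{J+1}^2-R_i^2)\}$, which is the same expression. The case of no visit is immediate. In all cases,
\[
\frac{p\,\var(\psi)}{2\sigma^2}=\frac{p\gamma}{2}+\sum_{j=1}^{J+1}r_j\frac{Eh_j^2}{p}.
\]
Since $\sum_{j\le J+1}r_j=1-R_W^2$ and $Eh_{J+1}^2=p$, this gives the first equality in \eqref{eq:gainweights}. By (a) and (b), $h_j=0$ when $U>p_j$. So $pe_j=Eh_j^2-2pt_j+p_jt_j^2=Eh_j^2-pt_j$, which gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

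\begin{proof}
Put $\omega(t)=t^2\pi(t)/\{1+t^2\pi(t)\}$, and define
\[
h_j=\begin{cases}\omega(T)&\text{if }t_j\le T,\\ \ind(U\le p)&\text{if }t_j>T.\end{cases}
\]
Conditions (a) and (b) hold. Over all enrolled participants, $T$ has density $p\{\pi(t)+t^{-2}\}$, and $\omega(t)\{\pi(t)+t^{-2}\}=\pi(t)$. Therefore
\begin{align*}
Eh_j/p&=\int_p^{t_j}\pi+\int_{t_j}^1\pi=1,\\
Eh_j^2/p&=\int_p^{t_j}\pi+\int_{t_j}^1\omega\pi=1-\int_{t_j}^1\frac{\pi(t)}{1+t^2\pi(t)}\,dt .
\end{align*}
The weights are valid. Substituting in \eqref{eq:gainweights} and using $\sum_{j:t_j\le t}r_j=R^2(t)$ gives \eqref{eq:one}.
\end{proof}

\subsection{Lemma on Gaussian Outcomes}\label{app:gauss}

Let $r_1,\dots,r_{J+1}$ be positive with sum one. In the \emph{Gaussian example} with these values, $W$ is constant, $L_j=Z_1+\dots+Z_j$, and $Y=L_{J+1}$, where the $Z_j\sim N(0,r_j)$ are independent of each other and of $A$. Assumption~\ref{a:markov} holds, $\gamma=R_W^2=0$, and the $r_j$ agree with their definition in Section~\ref{sec:notation}.

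Let $j_1<\dots<j_k$ be the indices observed for a participant, including $J+1$ for a completer, and put $j_0=0$. For $g\in\mathbb R^{J+1}$ and $j_{i-1}<j\le j_i$, let $\bar g_j$ be the $r$-weighted mean of $g$ over the block $\{j_{i-1}+1,\dots,j_i\}$. Set $\bar g_j=0$ for $j>j_k$.

\begin{lemma}\label{lem:gauss}
In the Gaussian example, every schedule and every RAL estimator satisfy the following.
\begin{enumerate}
\item[(i)] If $\sum_jr_jg_j\ne0$, then $1-G\ge p\,(\sum_jr_jg_j)^2/\Inf$, where $\Inf=E\sum_jr_j\bar g_j^2$.
\item[(ii)] With $\bar t_j$ formed from $g=(t_1,\dots,t_{J+1})$,
\[
\Gf-G\ge p^{-1}E\sum_{j:\,U\le p_j}r_j(t_j-\bar t_j)^2 .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Part (i) follows from \eqref{eq:full}, \eqref{eq:one} and \eqref{eq:c}.

For (ii), write $c=c(p)$ and $x(t)=ct^2/(1-ct^2)$, which is increasing. Take $\epsilon>0$ so small that $\bar\rho=\epsilon\{1+x(1)\}^2<1$. For $j\le J$, put
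\[
\rho_j=\epsilon\{1+x(t_j)\}^2,\qquad\theta_j=\epsilon\,x(t_j)\{1+x(t_j)\},
\]
and let $\rho_{J+1}=\theta_{J+1}=1$.

\emph{Gaussian outcomes.} Use the Gaussian example with $R_j^2=\rho_j$. In Lemma~\ref{lem:gauss}(i), define $g$ by $\sum_{i\le j}r_ig_i=\theta_j$. Since $(\rho_j-\theta_j)^2=\epsilon\rho_j$ for $j\le J$, a completer assessed at $d_j$ contributes
\begin{equation}\label{eq:infoc}
\frac{\theta_j^2}{\rho_j}+\frac{(1-\theta_j)^2}{1-\rho_j}
=1+\frac{(\rho_j-\theta_j)^2}{\rho_j(1-\rho_j)}=1+\frac{\epsilon}{1-\rho_j}
\end{equation}
to $\Inf$. A pipeline participant assessed at $d_j$ contributes
\begin{equation}\label{eq:infop}
\theta_j^2/\rho_j=\epsilon\,x(t_j)^2\le\epsilon\,x(p/U)^2 .
\end{equation}
Without a visit, the contributions are $1$ and $0$. Put $Q=\int_p^1x(t)^2t^{-2}\,dt$. For every one-visit schedule and RAL estimator,
\begin{equation}\label{eq:upper}
G\le1-\frac p\Inf\le\frac\Inf p-1\le\epsilon\left(\frac1{1-\bar\rho}+Q\right).
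\end{equation}
As the grid of levels becomes dense in $[p,1]$, \eqref{eq:full} gives $\Gf\to\epsilon\int_p^1(1-ct^2)^{-2}\,dt$. By \eqref{eq:c},
\[
1+Q=\int_p^1\left\{\frac{c}{1-ct^2}+\frac{c^2t^2}{(1-ct^2)^2}\right\}dt=c\int_p^1\frac{dt}{(1-ct^2)^2}.
\]
Thus $c_1(p)\le c\,\{(1-\bar\rho)^{-1}+Q\}/(1+Q)$. Letting $\epsilon\downarrow0$ gives $c_1(p)\le c$.

\emph{Binary outcomes.} Let $W$ be constant. Let $(L_1,\dots,L_J,Y)$ be a symmetric Markov chain on $\{-1,1\}$, independent of $A$, with successive correlations $\sqrt{\rho_j/\rho_{j+1}}$. Then Assumption~\ref{a:markov} holds and $R_j^2=\rho_j$.

The variables $V_j=L_j-\sqrt{\rho_j}\,Y$ are orthogonal to $Y$. They are linearly independent because the chain has full support. We can therefore choose $S$, equal to $Y$ plus a linear combination of them, with $E(SV_j)=-\sqrt\epsilon$ for every $j\le J$. The submodel with relative density $1+\eta(2A-1)S$ has $\Delta=2\eta$.

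By symmetry, $E(S\mid L_j,Y)$ is an odd function on $\{-1,1\}^2$, and hence is linear. It follows that
\[
E(S\mid L_j,Y)=Y-\frac{\sqrt\epsilon\,V_j}{1-\rho_j},\qquad
E(S\mid L_j)=(\sqrt{\rho_j}-\sqrt\epsilon)L_j,\qquad E(S\mid Y)=Y .
\]
The time of a single visit is chosen before any outcome is seen, so the second moments of these conditional expectations are the contributions to the Fisher information $\Inf$. They equal the values in \eqref{eq:infoc}, \eqref{eq:infop}, and $1$, respectively. The information bound $4/\Inf$ on the asymptotic variance gives \eqref{eq:upper} again, and the rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
We make all common visits equally valuable, in analogy with the equal-revenue distribution in pricing theory. For $0<\eta<1-p$, use the Gaussian example with
\[
t_j=1-\eta2^{-j},\qquad R_j^2=2^{j-J-1}\qquad(1\le j\le J).
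\]
Then $(1-t_j)R_j^2$ equals a constant $\kappa$. Since $r_j\ge R_j^2/2$, we have $\Gf\ge J\kappa/2$.

Under a calendar-free schedule, the set $\mathcal S$ of indices that would be measured by delay $d_Y$ is a function of $(\xi,X)$, and so is independent of $U$. Let $j^+$ be the least element of $\mathcal S\cup\{J+1\}$ that is at least $j$. If $p_{j^+}<U\le p_j$, then $\bar t_j=0$. Lemma~\ref{lem:gauss}(ii) gives
\begin{align*}
\Gf-G&\ge E\sum_jr_jt_j^2\left(\frac1{t_j}-\frac1{t_{j^+}}\right)\ge t_1E\sum_jr_j(t_{j^+}-t_j)\\
&=t_1\Big\{\Gf-E\sum_jr_j(1-t_{j^+})\Big\}.
\end{align*}
The last sum is at most $\sum_{i\in\mathcal S}(1-t_i)R_i^2\le m\kappa$. Hence $G/\Gf\le\eta/2+2m/J$, which can be made arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
Use the scale $y=\sqrt{1-t}\in[0,b]$, and write $y_j=\sqrt{1-t_j}$. Put $a=0$ for a completer and $a=\sqrt{1-p/U}$ for a pipeline participant. Then $U\le p_j$ if and only if $a\le y_j$. The law of $a$, divided by $p$, is the finite measure $\nu$ that has a unit atom at $0$ and density $2a/(1-a^2)^2$ on $(0,b)$.

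\medskip
\emph{Step 1: a family of schedules.} We use systematic sampling \citep{madow}. Let $f$ be smooth and positive on $[0,b]$. For a participant with a given $a$, define
\[
z(y)=\int_a^yf,\qquad\varphi(z(y))=y^2\qquad(a\le y\le b).
\]
Let $k=m$ for a completer and $k=m-1$ otherwise. Put $\delta=z(b)/k$ and $z_i=(i+\xi)\delta$ for $0\le i<k$, where $\xi$ is uniform on $(0,1)$. Set $h(y)=0$ for $y<a$. For $y\ge a$, set
\[
h(y)=1-\varphi(0)-\delta\,(\xi-\tfrac12)\,\varphi'(0)-\delta\sum_{i:\,z_i\le z(y)}\varphi'(z_i).
\]
This step function has at most $m$ jumps in $(0,b]$, counting the one at $a$ for a pipeline participant. For each jump point $y$, schedule a visit at level $1-y^2$. This visit can be made before the analysis because $y\ge a$.

Let $h_j=h(y_j)$. For a completer, $\varphi(0)=\varphi'(0)=0$, so (a) holds. If $h_j\ne h_{j+1}$, there is a jump in $(y_{j+1},y_j]$, and the corresponding visit measures $L_j$. So (b) holds.

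Let $B(z)$ be $1/2$ minus the fractional part of $z/\delta-\xi$. For each $z$, $B(z)$ is uniform on $(-1/2,1/2)$, and $B(0)=\xi-1/2$. The number of $z_i\le z$ is $z/\delta+B(z)-B(0)$. Integrating by parts gives, with $z=z(y)$,
\begin{equation}\label{eq:error}
\mathcal E:=1-y^2-h(y)=\delta\,\varphi'(z)B(z)-\delta\int_0^z\varphi''(u)B(u)\,du .
\end{equation}
Thus $E(\mathcal E\mid a)=0$, and so $Eh_j=p_jt_j=p$, which is (c). Furthermore, $e_j=e(y_j)$, where
\[
e(y)=\int_{[0,y]}E(\mathcal E^2\mid a)\,\nu(da).
\]
Since $1-t_j=y_j^2$ and $r_j\ge0$, Lemma~\ref{lem:weights} yields
\begin{equation}\label{eq:sup}
1-G/\Gf\le\sup_{0<y\le b}e(y)/y^2
\end{equation}
for every grid and distribution.

\medskip
\emph{Step 2: proof of (i).} Take $f=1$. The function $B^2$ is continuous, with derivative $-2B/\delta$ almost everywhere. So \eqref{eq:error} becomes
\[
\mathcal E/y=2\delta B(z)+\delta^2\{B(z)^2-B(0)^2\}/y .
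\]
Let $\theta$ be the fractional part of $z/\delta$. Then $B(z)=B(0)-\theta+\ind(\xi\le\theta)$, and $y\ge z\ge\theta\delta$.

If $\theta=0$, the second moment of $\mathcal E/y$ is $\delta^2/3$. For fixed $\delta$ and $\theta>0$, the second moment of the displayed expression is a convex function of $1/y\in[0,1/(\theta\delta)]$. At the left endpoint it is $\delta^2/3$. At the right endpoint the expression equals $(\delta/\theta)\{2\xi\ind(\xi\le\theta)-\theta^2\}$, whose second moment is $\delta^2(4\theta/3-\theta^2)\le4\delta^2/9$. Hence $E(\mathcal E^2\mid a)\le4\delta^2y^2/9$ in all cases.

We have $\delta=b/m$ for completers and $\delta=(b-a)/(m-1)$ otherwise. Substituting $a=bu$ gives
\begin{equation}\label{eq:nu}
\int_{(0,b)}(b-a)^2\,\nu(da)\le b^4\int_0^1\frac{2u\,du}{(1+u)^2}=(2\log2-1)\,b^4 .
\end{equation}
Together with \eqref{eq:sup}, this proves (i).

\medskip
\emph{Step 3: the differential equation.} A solution of \eqref{eq:ode} has $H\ge1$, and $(F^2+H)'$ is at most a constant times $F^2+H$. The solution therefore exists on $[0,b]$, is smooth, and depends continuously on $\lambda$. If $\lambda<b^2$, then $F(b)\le1-b/\sqrt\lambda<0$. As $\lambda\to\infty$, $F(b)\to1$. So some $\lambda\ge b^2$ has $F(b)=0$.

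Fix any such $\lambda$, and from now on let $f=-F'>0$. Then $F(y)=\int_y^bf$, and
\begin{equation}\label{eq:eigen}
\lambda f(y)^2=H(y)=\int_{[0,y]}F^2\,d\nu,\qquad\lambda\int_0^bf^3=\int F^3\,d\nu .
\end{equation}
The second identity follows from the first by Fubini's theorem. H\"older's inequality gives $F(a)^3\le(b-a)^2\int_0^bf^3$. With \eqref{eq:nu}, this shows that $\lambda\le b^2+(2\log2-1)b^4$.

Steps 4 and 5 show that $m^2\{1-c_m(p)\}\to\lambda/3$. This also proves that $\lambda$ is unique.

\medskip
\emph{Step 4: attaining the limit.} The integral in \eqref{eq:error} is not negligible when $y$ is of order $\delta$, so we place extra visits near $y=0$. Let $\chi\ge1$ be smooth and equal to $6$ near $0$, and apply Step 1 with $\tilde f=\chi f$. Put $\tilde F(a)=\int_a^b\tilde f$. At $z=z(y)$,
\[
\varphi'=2y/\tilde f(y),\qquad\varphi''=2/\tilde f(y)^2-2y\tilde f'(y)/\tilde f(y)^3 .
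\]
Both $\varphi''$ and $\varphi'''$ are bounded uniformly in $a$, and $|\int_0^zB|\le\delta/8$. A further integration by parts shows that $\int_0^z\varphi''B=O(\delta)$. Hence, uniformly in $a\le y\le b$,
\[
E(\mathcal E^2\mid a)=\frac{\delta^2y^2}{3\tilde f(y)^2}+O(\delta^3).
\]

As $y\downarrow0$, uniformly in $a\le y$, we have $z\le\{1+o(1)\}\tilde f(0)y$ and $\sup_{[0,z]}|\varphi''|\to2/\tilde f(0)^2$. So there is $y_*>0$, not depending on $m$, such that $\chi(y)=6$ and $|\int_0^z\varphi''B|\le2y/\tilde f(y)$ for $y\le y_*$. For these $y$, \eqref{eq:error} gives
\[
|\mathcal E|\le\frac{3\delta y}{\tilde f(y)}=\frac{\delta y}{2f(y)} .
\]
Use this bound for $y\le y_*$ and the preceding expansion for $y>y_*$. Since $\tilde f\ge f$ and $\delta\le\tilde F(a)/(m-1)$,
\[
\frac{e(y)}{y^2}\le\frac{\int_{[0,y]}\tilde F^2\,d\nu}{3(m-1)^2f(y)^2}+O(m^{-3})
\]
uniformly in $y$. Multiply by $m^2$ and let $m\to\infty$. Then let $\int_0^b(\chi-1)\to0$, so that $\tilde F\to F$ uniformly. By \eqref{eq:sup} and \eqref{eq:eigen},
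\[
\limsup_{m\to\infty}m^2\{1-c_m(p)\}\le\lambda/3 .
\]
A diagonal choice of $\chi$ gives a single sequence of schedules attaining this bound.

\medskip
\emph{Step 5: no schedule does better.} For a finite measure $\zeta$ on the line, let
\[
D_k(\zeta)=\inf_{|C|\le k}\int\min_{v\in C}(t-v)^2\,\zeta(dt).
\]
We use Zador's theorem \citep[Theorem 6.2]{graf}: if $\zeta$ has compact support and density $w$, then $k^2D_k(\zeta)\to(\int w^{1/3})^3/12$ as $k\to\infty$.

Fix $\eta\in(0,b)$. Let $\zeta$ be the image of the measure $\kappa f(y)^3y^{-2}\,dy$ on $[\eta,b]$ under $t=1-y^2$, where $\kappa$ makes the total mass $1/2$. Its density in $t$ is $\kappa f(y)^3/(2y^3)$. Let $\zeta_a$ be its restriction to $t\le1-a^2$. By Zador's theorem,
\begin{equation}\label{eq:zador}
k^2D_k(\zeta_a)\to\kappa F(\max\{a,\eta\})^3/3 .
\end{equation}

Divide $[p,1-\eta^2]$ into $J$ equal intervals. Use the Gaussian example in which $t_j$ is the left endpoint of the $j$th interval, $r_j$ is its $\zeta$-mass, and $r_{J+1}=1/2$. Under any $m$-visit schedule, a participant's $\bar t_j$ take at most $m+1$ values, all in $[0,1]$. The intervals with $t_j\le1-a^2$ cover the support of $\zeta_a$, and each has length at most $1/J$. Hence
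\[
\sum_{j:\,U\le p_j}r_j(t_j-\bar t_j)^2\ge D_{m+1}(\zeta_a)-2/J .
\]
As $J\to\infty$, $\Gf\to\int(1-t)\,\zeta(dt)=\kappa\int_\eta^bf^3$. Lemma~\ref{lem:gauss}(ii) now gives
\[
1-c_m(p)\ge\frac{\int D_{m+1}(\zeta_a)\,\nu(da)}{\kappa\int_\eta^bf^3}.
\]
Apply Fatou's lemma and \eqref{eq:zador}, and then let $\eta\downarrow0$. By \eqref{eq:eigen},
\[
\liminf_{m\to\infty}m^2\{1-c_m(p)\}\ge\frac{\int F^3\,d\nu}{3\int_0^bf^3}=\frac\lambda3 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Represent an unrounded delay $d$ by $z=\beta(1-d/d_Y)$. At analysis $k$, this delay has level $t=k/(k+z)$.

Among the first $N$ participants, $z$ has density $q$. In each later group of $N$ it is uniform on $(0,\beta)$, since this is true under both rule 2 and rule 3. At analysis $k$, the schedule is therefore staggered with density
\[
\pi_k(t)=t^{-2}\{q(z)+(k-1)/\beta\}.
\]
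By Lemma~\ref{lem:one}, it suffices to show that $\pi_k(t)\ge c/(1-ct^2)$. Since $ct^2/(1-ct^2)=q(z/k)$, this is equivalent to
\begin{equation}\label{eq:need}
q(z/k)-q(z)\le(k-1)/\beta .
\end{equation}

For $k=1$ there is nothing to prove. For $k\ge2$, put $s=\sqrt c$ and write
\[
q(z)=\frac s2\left(\frac1{1-s+z}-\frac1{1+s+z}\right).
\]
The second term contributes negatively to $q(z/k)-q(z)$. The function $(1+v/k)^{-1}-(1+v)^{-1}$ is largest over $v\ge0$ at $v=\sqrt k$. Taking $v=z/(1-s)$ gives
\[
q(z/k)-q(z)\le\frac{s}{2(1-s)}\cdot\frac{\sqrt k-1}{\sqrt k+1}\le\frac{s}{2(1-s)}\cdot\frac{k-1}{(1+\sqrt2)^2}.
\]
It remains to show that $s\beta/\{2(1-s)\}\le(1+\sqrt2)^2$.

The identity $\int_0^\beta q=1$ says that
\[
1+\frac{\beta}{1-s}=e^{2/s}\left(1+\frac\beta{1+s}\right).
\]
Since $\beta\le1$, it follows that
\[
\frac{s\beta}{2(1-s)}\le\frac s2\left(e^{2/s}\,\frac{2+s}{1+s}-1\right).
\]
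The right side decreases on $(0,1)$, because $se^{2/s}$ and $(2+s)/(1+s)$ both decrease. Also $s\ge\sqrt{c(1/2)}>0.91$. At $s=0.91$ the right side is less than $5.79$, whereas $(1+\sqrt2)^2>5.82$. This proves \eqref{eq:need}.

Finally, the first analysis has $p=1/(1+\beta)$, and every grid of levels arises from a grid of delays. By Theorem~\ref{thm:one}(ii), no fraction larger than $c$ can be guaranteed at that analysis.
\end{proof}

\section{Proof of Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(i) Consider the submodel in which, given $A$, the $Z_j$ are independent with distributions $N\{\eta(2A-1)r_jg_j,\,r_j\}$. In this submodel, $\Delta=2\eta\sum_jr_jg_j$.

Nothing is learned about a participant between visits. So whether there is an $i$th observed index, and its value $j_i$, are determined by $(U,\xi,A)$ and the measurements through $j_{i-1}$. Given these, $L_{j_i}-L_{j_{i-1}}$ (with $L_0=0$) is normal with variance $v_i=\sum_{j_{i-1}<j\le j_i}r_j$ and mean $\eta(2A-1)v_i\bar g_{j_i}$. The observed-data score at $\eta=0$ is therefore
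\[
(2A-1)\sum_i\bar g_{j_i}(L_{j_i}-L_{j_{i-1}}).
\]
This is a sum of martingale differences, with variance $E\sum_iv_i\bar g_{j_i}^2=\Inf$.

The observed data are a function of a Gaussian shift experiment, so the submodel is differentiable in quadratic mean. By the convolution theorem \citep[Chapter 8]{vdv}, a RAL estimator has asymptotic variance at least $4(\sum_jr_jg_j)^2/\Inf$. Since $\sigma^2=2$, this asymptotic variance equals $4(1-G)/p$ by \eqref{eq:G}. This proves (i).

(ii) Take $g_j=t_j$. Put $\tau=\sum_{j\le J+1}r_jt_j=1-\Gf$, and let $\mathcal D$ denote the right side of (ii). Decomposing the sum of squares within each block gives
\[
\sum_jr_j\bar t_j^{\,2}=\sum_{j:\,U\le p_j}r_jt_j^2-\sum_{j:\,U\le p_j}r_j(t_j-\bar t_j)^2 .
\]
Since $p_jt_j^2=pt_j$, taking expectations yields $\Inf=p(\tau-\mathcal D)$. By (i),
\[
1-G\ge\frac{\tau^2}{\tau-\mathcal D}\ge\tau+\mathcal D=1-\Gf+\mathcal D .\qedhere
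\]
\end{proof}

\end{document}
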